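# Recovering synergistic G×E interactions from mismeasured exposures without validation data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement error can make a single active exposure look like a synergistic mixture. Nonparametric corrections usually need a known error law, and they converge only logarithmically when the error is Gaussian. We show that both obstacles can be overcome in the varying multi-index coefficients model when many genes respond to the same exposure index. Suppose that $p$ genotypes are independent of the exposures and that their coefficient functions approximately span a Sobolev class of order $r$, as independent random curves do. From one error-prone measurement on each of $n$ subjects, a closed-form estimator recovers the loadings at the rate $\sqrt{p\log n/n}+p^{-2r}$ and selects the active exposures consistently. It requires a heteroscedasticity condition without which the loadings are not identified. For $n^{1/3}\le p\le n/(\log n)^7$, the minimax rate for the coefficient functions is $(p/n)^{(2r-1)/(8r)}$ up to logarithms, the square root of the error-free rate. With only $n^{o(1)}$ genes, no polynomial rate is possible for either target.

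**Keywords**: Measurement error; Varying multi-index coefficients model; Synergistic G×E interaction; Variable selection; Minimax rate

## 1 Introduction

The effect of a gene can depend on a mixture of environmental exposures. Following Liu et al. [1], Guan, Zhao and Cui [2] studied such synergistic gene-environment (G×E) interaction through the varying multi-index coefficients model (VMICM),
$$Y=f_0(U)+f(U)^TG+\epsilon,\qquad U=X^T\beta. \tag{1}$$
Here $G\in\mathbb R^p$ holds the genetic variables, $X\in\mathbb R^q$ holds the exposures, $f=(f_1,\dots,f_p)^T$ is unknown, and $\|\beta\|=1$. They infer synergy when at least two loadings are selected.

In practice one observes $W=X+\eta$ instead of $X$, and this can invalidate the inference. Let $X_1,X_2$ be jointly standard normal with correlation $1/2$, let $\eta\sim N(0,I)$, and let $\beta=(1,0)^T$. With $X,\eta,G,\epsilon$ independent, $E(Y\mid W,G)$ is exactly a VMICM with loadings proportional to $(7,2)$. A consistent selector therefore reports a synergy that does not exist. Such transfer of effects between correlated exposures is well known [3].

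Existing theory offers little help. Even with a known Gaussian error law, a regression function of finite smoothness can be estimated only at a logarithmic rate [4]. The index estimator of Carroll and Li [5] needs a linearity condition and side information on the error. Recent work uses an external data source [6] or several measurements [7]. Without side information, Schennach and Hu [8] proved identification for a scalar regressor with independent errors. Gassiat et al. [9] obtained identification and logarithmic rates in a general deconvolution model.

We show that the common index in (1) changes the problem. Every combination $a^Tf(U)$ is a function of the *true* index, and its low-order moments can be estimated without bias. When there are many different coefficient functions, these combinations can take the place of validation data. We obtain:

1. closed-form estimators of $\beta$ and $f$ with polynomial rates, consistent selection of exposures, and a test of synergy that remains valid under measurement error;
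2. the minimax rate for $f$, up to logarithms, when $n^{1/3}\le p\le n/(\log n)^7$;
3. lower bounds showing that polynomial rates require polynomially many genes.

To our knowledge, these are the first polynomial rates for regression functions of finite smoothness under Gaussian measurement error without side information.

Several ingredients are borrowed. Moments of random coefficients are recovered as in [10, 11], and variance differences between genotypes are an established sign of interaction [12]. Our second step is a regularized form of the operator diagonalization of Hu and Schennach [13], who require an instrument. Identification through heteroscedasticity appears in [14]. Lemma 4 is a multiscale version of a stability question studied by Johnson [15].

Section 2 describes the method, Section 3 states its properties, and Section 4 discusses its limits. The regularity conditions and all proofs are in the Appendix.

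## 2 The estimation and selection method

### 2.1 Model setup

We observe $n$ independent copies of $(Y,G,W)$. The number $q$ of exposures is fixed and $p$ grows. The vector $G$ has independent standardized coordinates with known laws, and is independent of $(X,\eta,\epsilon)$. The measurement error satisfies
$$E(\eta\mid U)=0,\qquad E(X\eta^T\mid U)=0,\qquad E(\eta\eta^T\mid U)=\Omega, \tag{2}$$
where $\Omega$ is unknown. This includes classical error of unknown law. The noise $\epsilon$ may depend on both $X$ and $\eta$.

Put $m(u)=E(W\mid U=u)$ and $C(u)=\operatorname{Cov}(W\mid U=u)$. By (2),
$$\beta^Tm(u)=u,\qquad C(u)\beta=\Omega\beta. \tag{3}$$
Thus $C(u)\beta$ does not depend on $u$. The difficulty is that $U$ is not observed.

Let $U$ take values in a compact interval $\mathcal U$, and fix an integer $r\ge2$. Write $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|_H$ for the norms of $L^2(\mathcal U)$, $L^\infty(\mathcal U)$ and the Sobolev space $H^r(\mathcal U)$. Unmarked norms are Euclidean or operator norms. Put $F=(1,f^T)^T$ and
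$$[z]_p=p^r\|z\|_2+p^{r-1/2}\|z\|_\infty.$$
Our main assumption is that, for a constant $L$,
$$\text{every }a\in\mathbb R^{p+1}\text{ has a }\psi\in H^r\text{ with }\ \|\psi\|_H+[a^TF-\psi]_p\le L\|a\|, \tag{4a}$$
$$\text{every }\psi\in H^r\text{ has an }a\in\mathbb R^{p+1}\text{ with }\ \|a\|+[a^TF-\psi]_p\le L\|\psi\|_H. \tag{4b}$$

**Remark 1**: Condition (4a) expresses smoothness. Condition (4b) says that the genes respond to the index in diverse ways. Together they play the role of a link condition in instrumental regression [16]. Proposition 1 verifies them for independent random curves.

### 2.2 Estimation method

Let $P_{k,i}$ be the monic orthogonal polynomial of degree $i$ for the law of $G_k$. For a multi-index $\nu$ with $|\nu|=d\le3$, put
$$\Gamma_\nu(G)=\frac{\nu!}{d!}\prod_k\frac{P_{k,\nu_k}(G_k)}{EP_{k,\nu_k}^2}.$$
The only monomial of degree at most $d$ that is not orthogonal to $\Gamma_\nu$ is $G^\nu$. Expanding $Y^d$ therefore gives, for every polynomial $V$ in $W$,
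$$E\{VY^d\,\Gamma_\nu(G)\}=E\{Vf(U)^\nu\}. \tag{5}$$
Hence sample averages estimate every entry of
$$M=E(FF^T),\quad M_j=E(W_jFF^T),\quad M_{jl}=E(W_jW_lFF^T),\quad T=E(F^{\otimes3}).$$

We compute $\hat M,\hat M_j,\hat M_{jl}$ from the first half of the sample and $\hat T$ from the second half. Negative eigenvalues of $\hat M$ are set to zero. If $EP_{k,3}^2<1/L$, as for a SNP with three genotypes, we set $\hat T_{kkk}=0$.

### 2.3 Three-step algorithm

Let $\mathbf e=(1,0,\dots,0)^T\in\mathbb R^{p+1}$ and
$$\tau=\sqrt{p\log n/n}+p^{-2r}.$$

**Step 1** (loadings): Compute
$$\hat a_j=(\hat M+\tau I)^{-1}\hat M_j\mathbf e,\qquad \hat d_{jl}=\hat M_{jl}\mathbf e-\hat M_l\hat a_j,\qquad \hat c_{jl}=\hat d_{jl}-(\mathbf e^T\hat d_{jl})\hat M\mathbf e.$$
The vector $\hat c_{jl}$ estimates $\operatorname{Cov}\{C_{jl}(U),F(U)\}$. Let $\hat D$ be the matrix whose $j$th column $\hat D_j$ stacks $\hat c_{j1},\dots,\hat c_{jq}$. Let $\hat\beta$ minimize $\|\hat Db\|$ over unit vectors with $b_1\ge0$.

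Given a threshold $t_n$, select exposure $j$ if $|\hat\beta_j|>t_n$. Declare synergy if $\min_j\|\hat D_j\|>t_n$.

**Step 2** (coefficient functions): Put $\hat N=\sum_j\hat\beta_j\hat M_j$, which estimates $N=E(UFF^T)$. For each $u$, minimize
$$Q_u(a)=\tau^{-1}\|(\hat N-u\hat M)a\|^2+\tau^{1/(2r+1)}a^T\hat Ma+\tau\|a\|^2$$
subject to $\mathbf e^T\hat Ma=1$. This quadratic problem has a closed-form solution. Let $\hat f(u)$ be the last $p$ coordinates of $\hat Ma$.

The function $a^TF$ acts as a smoothing kernel at $u$ in the unobserved index.

**Step 3** (refinement): Put
$$h=\tau^{1/(2r)}+(\log n/n)^{1/(6r)}.$$
Let $\mathcal E$ be spanned by $\mathbf e$ and the leading $\lceil1/h\rceil$ eigenvectors of $\hat M$. For $\rho\in[h,1]$ define
$$|b|_\rho^2=\rho^{-1}\big(b^T\hat Mb+\rho^{2r}\|b\|^2\big),\qquad \delta_\rho=(h/\rho)^{r-1/2}.$$
Fix a sufficiently large constant $A=A(L,r,q)$. Call $a\in\mathcal E$ *feasible* if $\mathbf e^T\hat Ma=1$, $|a|_h\le A/h$, and
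$$\big|\hat T[a,b,c]-(a^T\hat Mb)(a^T\hat Mc)\big|\le A\delta_\rho|b|_\rho|c|_\rho\quad\text{for all }b,c\in\mathcal E,\ \rho\in[h,1]. \tag{6}$$
For each $u$, choose a feasible $a$ minimizing $|\mathbf e^T\hat Na-u|$. Let $\tilde f(u)$ be the last $p$ coordinates of $\hat Ma$.

Condition (6) asks that averaging against $a^TF$ nearly preserve products at every scale, as evaluation at a point does. An estimator whose constraints cannot be met is set to zero.

## 3 Theoretical Properties

Conditions (A1)–(A6) are listed in the Appendix. The symbol $\lesssim$ hides constants depending only on $L,r,q$. In Theorems 1 and 2, $p\to\infty$ and $p\le n/(\log n)^7$. Their conclusions hold for all large $n$ with probability at least $1-1/n$, uniformly over the stated models.

**Theorem 1.** *Suppose that (A1)–(A4) hold and $\tau=o(t_n)$.*

*(i) If $\beta$ has only one nonzero entry, synergy is not declared.*

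*(ii) If (A5) also holds, then*
$$\|\hat\beta-\beta\|\lesssim\sqrt{p\log n/n}+p^{-2r}.$$

*(iii) If, in addition, every nonzero $|\beta_j|$ exceeds a sufficiently large multiple of $t_n$, the selected exposures are exactly the active ones. Synergy is then declared if and only if at least two are active.*

**Theorem 2.** *Suppose that (A1)–(A5) hold.*

*(i) On the subinterval $\mathcal U_0$ of (A1),*
$$\sup_{u\in\mathcal U_0}\|\hat f(u)-f(u)\|\lesssim\tau^{(2r-1)/(4r+2)}.$$

*(ii) If (A6) also holds, then*
$$\sup_{u\in\mathcal U}\|\tilde f(u)-f(u)\|\lesssim h^{r-1/2}\log(1/h).$$

Next we give lower bounds. Let $\mathcal P$ be the class of models satisfying (A1)–(A6), with $L$ sufficiently large. Write $\|f\|_2^2=\sum_k\|f_k\|_2^2$.

**Theorem 3.** *Fix $\gamma>0$. There is $c>0$ such that, for all large $n$, all $1\le p\le n$ and all estimators $\bar f,\bar\beta$, each of the following events has probability at least $c$ under some model in $\mathcal P$:*

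*(i) $\|\bar f-f\|_2\ge c\,(p/n)^{(2r-1)/(8r)}$, provided that $p^{4r+1}\ge n$;*

*(ii) $\|\bar f-f\|_2\ge c\,n^{-\gamma}p^{1/2-r}$;*

*(iii) $\|\bar\beta-\beta\|\ge c\,n^{-\gamma}p^{-2r}$, provided that $q\ge2$.*

*Parts (i) and (ii) hold even if $\beta$ and the law of $X$ are known and $G,\epsilon,\eta$ are independent standard Gaussian.*

Comparing the three theorems gives the following.

**Corollary 1.** *For $n^{1/3}\le p\le n/(\log n)^7$, the minimax rate for $f$ over $\mathcal P$ is*
$$(p/n)^{(2r-1)/(8r)}$$
*up to logarithmic factors. Up to factors $n^{o(1)}$, the minimax rate for $f$ is $p^{1/2-r}$ when $p\le n^{1/(6r)}$, and that for $\beta$ is $p^{-2r}$ when $q\ge2$ and $p\le n^{1/(4r+1)}$. If $p=n^{o(1)}$, neither target can be estimated at a polynomial rate.*

**Remark 2**: If $U$ were observed, the usual balance of squared bias $J^{1-2r}$ and variance $pJ/n$ would give the rate $(p/n)^{(2r-1)/(4r)}$. In the first range of Corollary 1, measurement error therefore costs a square root. Knowing that the error is standard Gaussian would not improve the exponent.

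The last two results concern the assumptions. Let $\phi_0,\phi_1,\dots$ be the real trigonometric basis, ordered by frequency, with a fixed period longer than $\mathcal U$.

**Proposition 1.** *Suppose that a fixed positive fraction of the genes have*
$$f_k=p^{-1/2}\sum_{j\ge0}(1+j)^{-r}\xi_{kj}\phi_j,$$
*with independent standard normal $\xi_{kj}$. Suppose that the other $f_k$ are constants, possibly zero, with a bounded sum of squares. Then (4a) and (4b) hold with a fixed $L$, with probability $1-O(e^{-cp})$.*

**Proposition 2.** *Suppose that (A4) holds and $C(U)v$ is constant for some nonzero $v\perp\beta$. Then, for all small $t$, the law of $(Y,G,W)$ is also generated by a model (1)–(2) with loadings proportional to $\beta+tv$.*

Thus the heteroscedasticity required in (A5) is necessary for identification. The exception is analogous to the Gaussian exception of Reiersøl [17].

## 4 Discussion

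For a mismeasured exposure, a large number of interacting genes is a source of information. Their coefficient functions provide kernels in the true index, so no deconvolution is needed.

The assumptions are substantive. The genotypes must be mutually independent and independent of the exposures, which is more plausible for unlinked variants than for gene expression. The coefficient functions must be diverse, and proportional curves would not suffice. Condition (A5) fails if an inactive exposure and its error are independent of everything else. The synergy test then remains valid but loses its power unless that exposure is removed.

Some questions remain open. We have not determined the minimax exponent for $f$ when $n^{1/(6r)}<p<n^{1/3}$, or for $\beta$ when $p>n^{1/(4r+1)}$. Steps 1 and 2 use only linear algebra, but Step 3 is a nonconvex search. The tuning depends on $r$, and finite-sample performance has not been studied here.

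## Appendix

### A.1 Regularity conditions

**(A1)** $\mathcal U\subset[-L,L]$. The density of $U$ is at most $L$, and is at least $1/L$ on a subinterval $\mathcal U_0$ of length at least $1/L$.

**(A2)** $G$ is independent of $(X,\eta,\epsilon)$. Its coordinates are independent with mean zero, variance one and $EP_{k,2}^2\ge1/L$. The variables $G_k$, $W_j$ and $f_0(U)+\epsilon$ have sub-Gaussian norms at most $L$.

**(A3)** $f$ is continuous and satisfies (4a) and (4b).

**(A4)** Condition (2) holds, and the entries of $m$ and $C$ have $H^r$ norms at most $L$.

**(A5)** $\beta_1\ge1/L$, and $E\|\{C(U)-EC(U)\}v\|^2\ge\|v\|^2/L$ for all $v\perp\beta$.

**(A6)** $\mathcal U_0=\mathcal U$, and each gene satisfies either $EP_{k,3}^2\ge1/L$ or $\|f_k\|_\infty\le n^{-1/6}\log n$.

For example, (A1), (A4) and (A5) hold when $X$ is uniform on an ellipsoid, the error is classical and $\beta_1>0$. The second alternative in (A6) covers SNPs with the random curves of Proposition 1 when $p\ge n^{1/3}$.

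### A.2 Proofs of Theorems

Write $\|\psi\|_P^2=E\psi(U)^2$, so that $\|\psi\|_P\lesssim\|\psi\|_2$. By (4a), $\sup_u\|F(u)\|\lesssim1$. For $0<\rho\le1$ put
$$\|\psi\|_{(\rho)}=\rho^{-1/2}\|\psi\|_2+\rho^{r-1/2}\|\psi\|_H.$$
Rescaling the Sobolev embedding and product inequalities gives, uniformly in $\rho$,
$$\|\psi\|_\infty\lesssim\|\psi\|_{(\rho)},\qquad \|\varphi\psi\|_{(\rho)}\lesssim\|\varphi\|_{(\rho)}\|\psi\|_{(\rho)}. \tag{A-1}$$
If $R$ is the remainder of the Taylor expansion of $\psi$ of degree $r-1$ at $x$, the Cauchy–Schwarz inequality gives
$$|R^{(k)}(t)|\lesssim|t-x|^{r-k-1/2}\|\psi\|_H,\qquad k<r. \tag{A-2}$$
Fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and put $\chi_{y,\rho}(t)=\chi\{(t-y)/\rho\}$.

**Lemma 1.** *Under (A1)–(A3), with probability $1-O(n^{-2})$, the matrices $\hat M,\hat M_j,\hat M_{jl}$ have errors $O(\tau)$ in operator norm. Under (A6), also*
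$$|(\hat T-T)[a,b,c]|\lesssim h^{3r-1/2}\quad\text{for all unit }a,b,c\in\mathcal E.$$

**Proof**: Contract one summand of an estimator with fixed unit vectors. The result is a sum over $d\le3$ of terms
$$VY^d\sum_{|\nu|=d}c_\nu\prod_kP_{k,\nu_k}(G_k),\qquad \sum_\nu c_\nu^2\lesssim1.$$
Grouping the inner sum by its largest gene index gives martingale differences $\Delta_k$. For $t\ge2$ these satisfy $\|\sum\Delta_k\|_{L^t}^2\le(t-1)\sum\|\Delta_k\|_{L^t}^2$ [18]. Since $\|P_{k,i}\|_{L^t}\lesssim t^{i/2}$, induction on $d$ bounds the $L^t$ norm of the inner sum by $O(t^d)$. Also, $Y$ is sub-Gaussian.

For a matrix summand $Z$, it follows that
$$\|EZ^2\|=\sup_{\|v\|=1}\sum_kE(Zv)_k^2\lesssim p.$$
Moreover, $\|Z\|\lesssim|V|(1+Y^2)(1+\|G\|^2)\lesssim p\log^3n$ outside an event of probability $n^{-10}$. Truncation there has bias $O(pn^{-5})$. The matrix Bernstein inequality [19] bounds the error by a multiple of
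$$\sqrt{p\log n/n}+p\log^4n/n\lesssim\tau.$$
Removing the negative eigenvalues of $\hat M$ at most doubles its error.

For the tensor, condition on the first half of the sample. Then $\mathcal E$ is fixed, with dimension $O(1/h)=O(n^{1/12})$. A centered contracted summand $Z$ has $\|Z\|_{L^t}\lesssim t^{9/2}$. We use Rosenthal's inequality in the form [20]
$$\Big\|\sum_{i\le n}Z_i\Big\|_{L^t}\lesssim\sqrt{tn}\,\|Z\|_{L^2}+tn^{1/t}\|Z\|_{L^t}.$$
Take $t$ to be a large multiple of $1/h+\log n$. Then $t^{10}\lesssim n$, so the average has $L^t$ norm $O(\sqrt{t/n})$. Markov's inequality and a union bound over three $1/6$-nets give the uniform bound $O(\sqrt{t/n})=O(h^{3r-1/2})$.

The omitted diagonal entries contribute at most $n^{-1/2}\log^3n\lesssim h^{3r-1/2}$. ∎

The proofs of Theorems 1 and 2 take place on the event of Lemma 1.

**Lemma 2.** *Let $\lambda>0$ and let $\mathcal S$ be a subspace of $\mathbb R^{p+1}$. Suppose that every $\psi\in H^r$ has a $b\in\mathcal S$ with $\|b\|+\lambda^{-1/2}\|b^TF-\psi\|_P\lesssim\|\psi\|_H$. Then every $g\in H^r$ has an $a\in\mathcal S$ for which $z=a^TF-g$ satisfies*
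$$\|a\|+\lambda^{-1/2}\|z\|_P\lesssim\|g\|_H,\qquad |E(z\psi)|\lesssim\lambda\|g\|_H\|\psi\|_H\quad\text{for all }\psi\in H^r.$$

**Proof**: Minimize $\|a^TF-g\|_P^2+\lambda\|a\|^2$ over $\mathcal S$. The hypothesis gives the first bound. The normal equations give
$$E(z\psi)=-\lambda a^Tb+E\{z(\psi-b^TF)\}\qquad(b\in\mathcal S),$$
and the second bound follows. ∎

**Lemma 3.** *For $u\in\mathcal U_0$ and small $s>0$, there is a function $K_0$ supported within distance $s$ of $u$ such that $\|K_0\|_\infty\lesssim s^{-1}$, $\|K_0\|_H\lesssim s^{-r-1/2}$, and $E\{K_0(U)P(U)\}=P(u)$ for every polynomial $P$ of degree at most $r$.*

**Proof**: Choose an interval of length $s$ in $\mathcal U_0$ containing $u$. Take $K_0$ to be a rescaled smooth nonnegative bump on it, multiplied by a polynomial of degree $r$. The moment conditions form a Gram system. By (A1), the rescaled system has eigenvalues bounded above and away from zero. ∎

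The next lemma is the key to Step 3. We write $t$ for the identity function.

**Lemma 4.** *Let $h$ be small. Let $\ell$ be a linear functional on $H^r(\mathcal U)$ with $|\ell(1)-1|\lesssim\delta_1$, $|\ell(\psi)|\lesssim h^{-1/2}\|\psi\|_2$, and*
$$|\ell(\varphi\psi)-\ell(\varphi)\ell(\psi)|\lesssim\delta_\rho\|\varphi\|_{(\rho)}\|\psi\|_{(\rho)}\quad\text{for all }\rho\in[h,1]. \tag{A-3}$$
*Put $x=\ell(t)$. Then, for every $\psi\in H^r(\mathbb R)$,*
$$|\ell(\psi)-\psi(x)|\lesssim h^{r-1/2}\log(1/h)\,\|\psi\|_{H^r(\mathbb R)}.$$

**Proof**: Let $\rho_0$ be the smallest dyadic number exceeding a large fixed multiple of $h$. For $\rho=1,\frac12,\dots,\rho_0$ we construct points $y_\rho$ with $|\ell(\chi_{y_\rho,\rho})|\ge1/2$.

Use a smooth partition of unity to split $\chi_{y_{2\rho},2\rho}$ into boundedly many functions $g_i$. When $\rho=1$, split the function $1$ on $\mathcal U$ instead. Each $g_i$ is supported in an interval $[y_i-\rho,y_i+\rho]$ and has $\|g_i\|_{(\rho)}\lesssim1$. For $\rho<1$ we have $|y_i-y_{2\rho}|\le5\rho$.

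Some $g_i$ has $|\ell(g_i)|\gtrsim1$. Since $\chi_{y_i,\rho}g_i=g_i$, (A-3) gives $|1-\ell(\chi_{y_i,\rho})|\lesssim\delta_\rho$. This is at most $1/2$ by the choice of $\rho_0$, so we may take $y_\rho=y_i$.

Put $y=y_{\rho_0}$. Then $|y|\lesssim1$ and $|y_\rho-y|\le5\rho$, so $\chi_{y_\rho,\rho}$ is supported in $[y-7\rho,y+7\rho]$. If $g$ vanishes on this interval, then $g\chi_{y_\rho,\rho}=0$, and (A-3) gives
$$|\ell(g)|\lesssim\delta_\rho\|g\|_{(\rho)}. \tag{A-4}$$

Write $1=\chi_{y,7\rho_0}+\sum_\rho\omega_\rho$, where $\omega_1=1-\chi_{y,7}$ and $\omega_\rho=\chi_{y,14\rho}-\chi_{y,7\rho}$ for $\rho<1$. Multiply this identity by $t-y$. Apply the $L^2$ bound to the first term and (A-4) to the others. Since $r\ge2$,
$$|\ell(t-y)|\lesssim h+\sum_\rho\rho\,\delta_\rho\lesssim h.$$
Hence $|x-y|\lesssim h$.

Finally, let $\|\psi\|_{H^r(\mathbb R)}=1$. Expand $\psi=\psi(x)+(t-x)P+R$, where $P$ is a polynomial with bounded coefficients and $R$ is the Taylor remainder. By (A-3),
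$$\ell\{(t-x)P\}=\ell(tP)-\ell(t)\ell(P)=O(\delta_1).$$
By (A-2), $\|R\chi_{y,7\rho_0}\|_2\lesssim h^r$ and $\|R\omega_\rho\|_{(\rho)}\lesssim\rho^{r-1/2}$. Each of the $O\{\log(1/h)\}$ pieces of $R$ therefore contributes $O(h^{r-1/2})$. ∎

**Lemma 5.** *Let $S$ be a scalar variable, $\mu(S)=E(W\mid S)$, and $b$ a unit vector. Suppose that $b^T\mu$ is strictly increasing and $\operatorname{Cov}(W\mid S)b$ equals a constant vector $c$. Then $W=X+\eta$, where $U=X^Tb=b^T\mu(S)$ and (2) holds.*

**Proof**: If $b^Tc=0$, take $\eta=0$. Otherwise take
$$\eta=\frac{c\,b^T\{W-\mu(S)\}}{b^Tc},\qquad X=W-\eta.$$
Then $X^Tb=b^T\mu(S)$ and $E(\eta\mid S)=0$. Both $E(W\eta^T\mid S)$ and $E(\eta\eta^T\mid S)$ equal $cc^T/(b^Tc)$. Conditioning on $S$ is the same as conditioning on $U$. ∎

**Lemma 6.** *Let $\Lambda(t,\vartheta)$ be a smooth family of probability densities, indexed by $t\in[-1,1]$ and a phase $\vartheta$. Suppose that it does not depend on $\vartheta$ near $t=\pm1$, and that $\|\partial_t^k\Lambda\|_{L^1}\le C_kp^k$ for every $k$. Let $S$ and $\Theta$ be independent and uniform on $[-1,1]$ and $[0,2\pi]$. If $\omega=pn^\kappa$ for a fixed $\kappa>0$, then for every $\vartheta_0$,*
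$$\|E\Lambda(S,\omega S+\vartheta_0)-E\Lambda(S,\Theta)\|_{L^1}=O(n^{-2}).$$

**Proof**: Expand $\Lambda$ in a Fourier series in $\vartheta$. The constant mode cancels, and the other modes vanish near $t=\pm1$. After $k$ integrations by parts in $t$, mode $j$ contributes at most $C_k\{p/(|j|\omega)\}^k$. Take $k\ge\max(2,2/\kappa)$ and sum over $j\ne0$. ∎

**Proof of Theorem 1**: Let $a$ approximate $m_j$ as in (4b), and put $\Delta=\hat a_j-a$. By Lemma 1,
$$(\hat M+\tau I)\Delta=E\{F(m_j-a^TF)\}+O(\tau).$$
Let $s^2=\Delta^T(\hat M+\tau I)\Delta$. Then $\|\Delta\|\le s\tau^{-1/2}$ and $\|\Delta^TF\|_P\lesssim s$. Multiplying the display by $\Delta^T$ gives $s^2\lesssim s(p^{-r}+\tau^{1/2})$, so $s\lesssim\tau^{1/2}$.

Hence $\|\hat a_j\|\lesssim1$, and $z=\hat a_j^TF-m_j$ satisfies
$$\|z\|_P\lesssim\tau^{1/2},\qquad \|E(zF)\|=\|M\hat a_j-M_j\mathbf e\|\lesssim\tau.$$

Let $b$ be a unit vector. Apply (4a), multiply by $m_l$, and apply (4b). This gives $m_lb^TF=b'^TF+z'$ with $\|b'\|\lesssim1$ and $\|z'\|_P\lesssim p^{-r}$. Therefore
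$$b^T\{M_l\hat a_j-E(m_jm_lF)\}=E(z\,m_lb^TF)=b'^TE(zF)+E(zz')=O(\tau).$$
It follows that $\hat d_{jl}=E(C_{jl}F)+O(\tau)$. Thus $\|\hat D-D\|\lesssim\tau$, where $Dv$ stacks the vectors $\operatorname{Cov}\{(C(U)v)_l,F(U)\}$.

By (3), $D\beta=0$. If $\beta$ has only one nonzero entry, the corresponding column of $\hat D$ is $O(\tau)$. This proves (i).

For a unit $v\perp\beta$, approximate $g_l=(Cv)_l$ by $a_l^TF$ as in (4b). By (A5),
$$\frac1L\le\sum_l\operatorname{Var}g_l(U)=\sum_la_l^T\operatorname{Cov}(F,g_l)+O(p^{-r})\lesssim\|Dv\|+p^{-r}.$$
So $\|Dv\|\gtrsim1$ for large $p$. Since $\|\hat D\hat\beta\|\le\|\hat D\beta\|\lesssim\tau$, the component of $\hat\beta$ orthogonal to $\beta$ is $O(\tau)$. The condition $\beta_1\ge1/L$ fixes the sign, which proves (ii).

Part (iii) follows from (i), (ii) and $\|D_j\|\gtrsim(1-\beta_j^2)^{1/2}$. ∎

**Proof of Theorem 2**: By Theorem 1 and (3), $\|\hat N-N\|\lesssim\tau$. For a vector $a$, write $K=a^TF$ and $\ell(\psi)=E\{K(U)\psi(U)\}$.

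(i) Put $s=\tau^{1/(2r+1)}$, so that $\tau^{1/2}=s^{r+1/2}\ge p^{-r}$.

*The minimum of $Q_u$ is bounded.* Apply Lemma 2, with $\mathcal S=\mathbb R^{p+1}$ and $\lambda=\tau$, to the kernel $K_0$ of Lemma 3. We obtain $K=K_0+z$ with
$$\|a\|\lesssim\tau^{-1/2},\qquad\|z\|_P\lesssim1,\qquad|E(z\psi)|\lesssim\tau^{1/2}\|\psi\|_H.$$
In particular, $\|K\|_P\lesssim s^{-1/2}$ and $\|(t-u)K\|_P\lesssim1$. Polynomial reproduction and (A-2) give
$$|\ell\{(t-u)\psi\}|\lesssim\tau^{1/2}\|\psi\|_H. \tag{A-5}$$
By (4a), it follows that $\|(N-uM)a\|\lesssim\tau^{1/2}$.

The sampling errors in $\hat Na$ and $\hat Ma$ are $O(\tau\|a\|)=O(\tau^{1/2})$. Thus $\mathbf e^T\hat Ma=1+O(\tau^{1/2})$. After rescaling, $a$ meets the constraint and has $Q_u(a)\lesssim1$.

*The minimizer satisfies (A-5).* Now let $a$ be the minimizer. Since $Q_u(a)\lesssim1$,
$$\|a\|\lesssim\tau^{-1/2},\quad\|K\|_P\lesssim s^{-1/2},\quad\|(N-uM)a\|\lesssim\tau^{1/2},\quad\ell(1)=1+O(\tau^{1/2}).$$
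Put $B=\|(t-u)K\|_P$. By (4b),
$$|\ell\{(t-u)\psi\}|\lesssim\tau^{1/2}(1+B)\|\psi\|_H.$$
By (4a), $K=\psi_K+z_K$ with $\|\psi_K\|_H\lesssim\tau^{-1/2}$ and $\|z_K\|_P\lesssim1$. Taking $\psi=(t-u)\psi_K$ gives $B^2\lesssim1+B$. Hence $B\lesssim1$ and (A-5) holds.

*Conclusion.* Let $\|\psi\|_H\lesssim1$ and expand $\psi=\psi(u)+(t-u)P+R$ at $u$. Then
$$\psi-\psi(u)=(t-u)\varphi+\chi_{u,s}R,\qquad\varphi=P+\frac{(1-\chi_{u,s})R}{t-u}.$$
Hardy's inequality gives $\|R^{(k)}/|t-u|^{r-k}\|_2\lesssim1$ for $k\le r$. Therefore $\|\varphi\|_H\lesssim1/s$ and $\|\chi_{u,s}R\|_2\lesssim s^r$. By (A-5),
$$|\ell(\psi)-\psi(u)|\lesssim\tau^{1/2}/s+s^{r-1/2}\lesssim s^{r-1/2}.$$
For a unit vector $b$, choose $\psi$ as in (4a). Then
$$|b^T\{\hat Ma-F(u)\}|\lesssim\tau\|a\|+s^{-1/2}p^{-r}+|\ell(\psi)-\psi(u)|+p^{1/2-r}. \tag{A-6}$$
Since $s\ge1/p$, every term is $O(s^{r-1/2})$. This proves (i).

(ii) Here $\tau\le h^{2r}$ and $1/p\le h$. By (A6), the norms $\|\cdot\|_P$ and $\|\cdot\|_2$ are equivalent.

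*Approximation from $\mathcal E$.* By (4a), every $a^TF$ lies within $O(h^r\|a\|)$ in $L^2$ of a fixed space of piecewise polynomials of dimension at most $\lceil1/h\rceil$. Hence all eigenvalues of $M$ after the first $\lceil1/h\rceil$ are $O(h^{2r})$. By Lemma 1,
$$\|b^TF\|_2\lesssim h^r\|b\|\qquad\text{for }b\perp\mathcal E.$$
For such $b$, (4a) and (A-1) also give $\|b^TF\|_\infty\lesssim h^{r-1/2}\|b\|$. Projecting onto $\mathcal E$ shows that (4a) and (4b) hold within $\mathcal E$, with a larger constant and with $[\cdot]_{1/h}$ in place of $[\cdot]_p$.

Call $b\in\mathcal E$ and $\varphi\in H^r$ *matched at scale $\rho$* if
$$|b|_\rho+\|\varphi\|_{(\rho)}\lesssim1,\qquad h^{-1/2}\|b^TF-\varphi\|_2+\|b^TF-\varphi\|_\infty\lesssim\delta_\rho.$$
If $|b|_\rho\le1$ then $\|b\|\le\rho^{1/2-r}$, and if $\|\varphi\|_{(\rho)}\le1$ then $\|\varphi\|_H\le\rho^{1/2-r}$. The preceding approximation and Lemma 1 therefore give every such $b$, and every such $\varphi$, a match.

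Suppose that $a\in\mathcal E$ and $|a|_h\lesssim1/h$. Then $\|a\|\lesssim h^{-r-1/2}$ and $\|K\|_P\lesssim h^{-1/2}$. For matched pairs $(b,\varphi)$ and $(c,\psi)$,
$$a^T\hat Mb=\ell(\varphi)+O(\delta_\rho),\qquad\hat T[a,b,c]=\ell(\varphi\psi)+O(\delta_\rho). \tag{A-7}$$
Indeed, the approximation errors are $O(\delta_\rho)$ by the Cauchy–Schwarz inequality and (A-1). The two sampling errors are at most constant multiples of
$$h^{2r}h^{-r-1/2}\rho^{1/2-r}=\delta_\rho\qquad\text{and}\qquad h^{3r-1/2}h^{-r-1/2}\rho^{1-2r}=\delta_\rho^2.$$

*A feasible vector exists at every $u$.* Apply Lemma 2, with $\mathcal S=\mathcal E$ and $\lambda=h^{2r}$, to the kernel of Lemma 3 with $s=h$. This gives $|a|_h\lesss im$-type control, namely $|a|_h=O(1/h)$, and
$$|\ell(\psi)-\psi(u)|\lesssim h^{r-1/2}\|\psi\|_H\le\delta_\rho\|\psi\|_{(\rho)}.$$
Rescale $a$ by a factor $1+O(\delta_1)$ so that $\mathbf e^T\hat Ma=1$. Evaluation at $u$ preserves products, so (A-1) and (A-7) give (6) once $A$ is large enough. This vector has $|\mathbf e^T\hat Na-u|\lesssim\delta_1$.

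*The selected vector localizes at $u$.* Let $a$ be the selected vector, and let $B_\rho<\infty$ be the norm of $\ell$ with respect to $\|\cdot\|_{(\rho)}$. For $\varphi,\psi$ of unit norm, (6) and (A-7) give
$$|\ell(\varphi\psi)-\ell(\varphi)\ell(\psi)|\lesssim\delta_\rho(1+B_\rho).$$
Taking $\varphi=\psi$ and using (A-1) gives $B_\rho^2\lesssim1+B_\rho$. Thus $B_\rho\lesssim1$ and (A-3) holds. Also $\ell(1)=1+O(\tau\|a\|)=1+O(\delta_1)$, so Lemma 4 applies.

By the selection rule,
$$x=\ell(t)=\mathbf e^T\hat Na+O(\delta_1)=u+O(\delta_1).$$
Functions in $H^r(\mathcal U)$ extend to Lipschitz functions in $H^r(\mathbb R)$ with comparable norm. Hence
$$|\ell(\psi)-\psi(u)|\lesssim h^{r-1/2}\log(1/h)\|\psi\|_H.$$
Inequality (A-6), with $h$ in place of $s$, completes the proof. ∎

**Proof of Theorem 3**: Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$. Fix a nonzero $\zeta\in C_c^\infty(-1,1)$. For (i) and (ii), let $U$ be uniform on $[-1,1]$, and take
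$$\beta=e_1,\qquad f_0=0,\qquad X=Ue_1+\zeta(U)(I-e_1e_1^T)Z.$$
Here $Z,G,\epsilon,\eta$ are standard Gaussian, and all five variables are independent. All conditions other than (A3) hold.

Define $f_k^\circ=k^{-r}\phi_k$ for $1\le k\le p$, using period 4. Periodic extension and Fourier truncation show that $f^\circ$ satisfies (A3).

So does every $f$ with $\|a^T(f-f^\circ)\|_H\le c_0\|a\|$ for all $a$, if $c_0$ is small. Condition (4a) is immediate. For (4b), using the coefficients for $f^\circ$ leaves an additional residual of $H^r$ norm at most $\|\psi\|_H/2$. Repeat on the residual and sum the geometric series.

(i) Let $J=\lceil(n/p)^{1/(4r)}\rceil\le p$. Choose $w\in C_c^\infty(0,1)$ with $\|w^{(r)}\|_2=1$. The functions
$$w_j(u)=J^{1/2}w^{(r)}(Ju-j+1),\qquad1\le j\le J,$$
are orthonormal and have disjoint supports. For a small constant $c_1$, put
$$f_k=f_k^\circ+c_1p^{-1/2}J^{-r}\sum_{j=1}^J\theta_{kj}w_j.$$
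Give the $\theta_{kj}$ independent priors with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. The matrix $(\theta_{kj})$ has norm $O(\sqrt p)$ outside an event of probability $O(e^{-p})$ [21]. Outside that event the model belongs to $\mathcal P$.

We bound the Fisher information uniformly in $\theta$. Put $g(u)=f(u)^TG$. Let $\Lambda(u)$ be the density of $(Y,W)$ given $G$ and $U=u$, evaluated at the observation. Put
$$\Psi(u)=\{Y-g(u)\}\Lambda(u)\Big/\int_{-1}^1\Lambda.$$
The score for $\theta_{kj}$ is $c_1p^{-1/2}J^{-r}G_k\int\Psi w_j$.

Direct calculation gives, for $k<r$,
$$\|f^{(k)}(u)\|\lesssim1,\qquad\|f^{(k)}(u)-f^{(k)}(v)\|^2\lesssim|u-v|.$$
Since $g$ is a Gaussian process, Kolmogorov's continuity criterion shows that every moment of
$$B=1+|Y|+\|W\|^2+\max_{k<r}\|g^{(k)}\|_\infty$$
is bounded. Moreover, $|\Lambda'|\lesssim B^2\Lambda$, so $\sup\Lambda\lesssim B^2\int\Lambda$.

The function $\Psi^{(r-1)}$ equals $\Lambda/\int\Lambda$ times a polynomial. Its arguments are $Y,g,\dots,g^{(r-1)}$ and $u$-derivatives of the log density of $W$ given $U=u$. Consequently, for some $d=d(r)$,
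$$|\Psi^{(r-1)}(u)-\Psi^{(r-1)}(v)|\lesssim B^d\big\{|u-v|+|g^{(r-1)}(u)-g^{(r-1)}(v)|\big\}.$$
Integrating by parts $r-1$ times and using $\int w'=0$ gives
$$\Big(\int\Psi w_j\Big)^2\lesssim J^{2-2r}\int_{(j-1)/J}^{j/J}|\Psi^{(r-1)}(u)-\Psi^{(r-1)}(j/J)|^2\,du.$$
By Hölder's inequality, the trace of the information in one observation is therefore
$$c_1^2J^{-2r}E\Big\{\frac{\|G\|^2}{p}\sum_j\Big(\int\Psi w_j\Big)^2\Big\}\lesssim J^{1-4r}.$$

The van Trees inequality [22] bounds the Bayes squared error for $\theta_{kj}$ below by $(n\bar I_{kj}+\pi^2)^{-1}$, where $\bar I_{kj}$ is its prior-averaged information. The average of $n\bar I_{kj}$ over $k,j$ is $O(nJ^{-4r}/p)=O(1)$. By Jensen's inequality, every estimator $\bar\theta$ has
$$E\sum_{k,j}(\bar\theta_{kj}-\theta_{kj})^2\gtrsim pJ.$$

Obtain $\bar\theta$ by projecting $\bar f-f^\circ$ onto the $w_j$, rescaling, and clipping to $[-1,1]$. The last sum is then at most $4pJ$, so it is $\gtrsim pJ$ with probability bounded away from zero. On that event, Bessel's inequality gives $\|\bar f-f\|_2^2\gtrsim J^{1-2r}$. Removing the exceptional prior event proves (i).

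(ii) Let $\omega=pn^{\gamma/(2r)}$ and
$$f_k^\pm(u)=f_k^\circ(u)\pm c_1\omega^{-r}\zeta(u)\phi_k(u)\cos(\omega u).$$
Bernstein's inequality for trigonometric polynomials gives $\|a^T(f^\pm-f^\circ)\|_H\lesssim c_1\|a\|$. Both models therefore belong to $\mathcal P$, and
$$\|f^+-f^-\|_2\asymp p^{1/2}\omega^{-r}\ge n^{-\gamma}p^{1/2-r}.$$

Replace $\pm\cos(\omega u)$ by $\cos\vartheta$. The conditional mean of $Y$ then has $k$th derivative in $u$ that is Gaussian with standard deviation $O(p^k)$. Differentiating the Gaussian densities verifies the hypothesis of Lemma 6.

The two models correspond to $\vartheta_0=0$ and $\vartheta_0=\pi$. Their $n$-sample total variation distance is thus $O(1/n)$, and the two-point testing bound proves (ii).

(iii) Keep $\omega$, put $s=c_1\omega^{-r}$, and choose a small $\alpha>0$ with $\sin2\alpha=s^2$. Define
$$\beta_\pm=e_1\cos\alpha\pm e_2\sin\alpha,\qquad d_\pm=e_1\pm e_2,\qquad C_\pm=I+\zeta^2(I-\beta_\pm\beta_\pm^T).$$
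Since
$$\beta_+\beta_+^T-\beta_-\beta_-^T=\tfrac12s^2(d_+d_+^T-d_-d_-^T),$$
we may define the uniformly positive definite matrix function
$$\Sigma=C_+-\tfrac12s^2\zeta^2d_-d_-^T=C_--\tfrac12s^2\zeta^2d_+d_+^T.$$

Let $S,\Theta$ be as in Lemma 6, independent of the Gaussian variables. Consider the two models
$$Y=f^\circ(S)^TG+\epsilon,$$
$$W=Se_1+s\zeta(S)\{d_\pm\cos(\omega S)+d_\mp\cos\Theta\}+\Sigma(S)^{1/2}Z.$$
They have $\operatorname{Cov}(W\mid S)=C_\pm(S)$ and $C_\pm\beta_\pm=\beta_\pm$. By Lemma 5, they satisfy (1)–(2) with loadings $\beta_\pm$ and index
$$U=S\cos\alpha+s(\cos\alpha+\sin\alpha)\zeta(S)\cos(\omega S).$$

The map $S\mapsto U$ has bounded $H^r$ norm and derivative in $[1/2,2]$. Composition with it or its inverse is therefore bounded on $H^r$, $L^2$ and $L^\infty$. This gives (A1), (A3), (A4) and (A6). Condition (A2) is immediate, and (A5) holds because $\zeta^2$ is not constant.

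By Lemma 6, each observation law is within $O(n^{-2})$ of the law obtained by replacing $\omega S$ with a second independent uniform phase. That law is the same for both signs. Since
$$\|\beta_+-\beta_-\|\asymp s^2\asymp n^{-\gamma}p^{-2r},$$
the two-point bound proves (iii). ∎

**Proof of Proposition 1**: Let $p'\asymp p$ be the number of random curves, and put $J=\lfloor p'/4\rfloor$. We use the standard singular value bounds for Gaussian matrices [21]. With probability $1-O(e^{-cp})$, both of the following hold:

- the singular values of $p^{-1/2}(\xi_{kj})_{j<J}$ are bounded above and away from zero;
- for every $i\ge0$, the block $p^{-1/2}(\xi_{kj})_{2^iJ\le j<2^{i+1}J}$ has norm $O(2^{i/2})$.

The terms of $a^TF$ with $j<J$ then have $H^r$ norm $O(\|a\|)$. The remainder $z$ satisfies
$$\|z\|_2\lesssim\|a\|\sum_i(2^ip)^{-r}2^{i/2},\qquad\|z\|_\infty\lesssim\|a\|\sum_i(2^ip)^{1/2-r}2^{i/2}.$$
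Since $r\ge2$, this gives $[z]_p\lesssim\|a\|$, which proves (4a).

For (4b), extend $\psi$ periodically with comparable norm. The lower singular value bound provides $a$ with $\|a\|\lesssim\|\psi\|_H$ such that $a^TF$ matches the first $J$ Fourier coefficients of $\psi$. Both remaining tails have $[\cdot]_p\lesssim\|\psi\|_H$. ∎

**Proof of Proposition 2**: Put $b=(\beta+tv)/\|\beta+tv\|$. By (3), $C(U)b$ is constant. Since $m'$ is bounded and $\beta^Tm(u)=u$, the function $b^Tm$ is strictly increasing for small $t$. Apply Lemma 5 with $S=U$, and compose $f_0$ and $f$ with the inverse of $b^Tm$. The variables $(Y,G,W)$ are unchanged. ∎
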